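# Which Feedback Models Can Acyclic Systems with Identities Imitate?

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard example of feedback that is visible in conditional independence relations is a linear loop between two variables, each with its own exogenous cause. This example has an acyclic equivalent, with no constraints on its coefficients, once equations without error terms (identities) are allowed. We determine how far this goes for linear systems with one instrument per equation. Data that fit a given directed graph, with every coefficient non-zero, arise generically from some acyclic model with latent variables, identities and selection if and only if the graph is, up to renormalization, the reachability graph of a sequence of messages. Disjoint loops of length two can always be imitated, and a simple loop of greater length never can. In general the problem is NP-complete. For feedback between sufficiently large blocks of variables, some acyclic model always entails exactly the same conditional independence relations.

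## 1. INTRODUCTION

Spirtes (1995) showed that d-separation characterizes the conditional independence relations entailed by a linear structural equation model (SEM), whether or not its graph has cycles. He also remarked that a certain cyclic graph on four variables entails a set of relations that no acyclic graph entails, even with additional variables. Examples of this kind are the reason feedback is regarded as discoverable from observation (Richardson, 1996; see also the essentially cyclic graphs of Meek and Sadeghi, 2026).

The remark presupposes that every variable has an error of positive variance. Errors for all variables are also assumed in the theory of acyclic models with latent variables and selection (Richardson and Spirtes, 2002), and in the equivalence theory for non-Gaussian models with cycles and latent variables (Lacerda et al., 2008; Dai et al., 2026). But econometric systems routinely contain identities, and measured variables are often exact aggregates of unmeasured ones. Geiger, Verma and Pearl (1990) treated deterministic variables in acyclic graphs. Their criterion does not use the fact that a generic square linear system can be inverted, and that fact turns out to produce apparent feedback.

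This paper asks which feedback models remain distinguishable from acyclic ones when identities are allowed. The question differs from that of Strotz and Wold (1960), who obtain a non-recursive system as a limit of recursive ones. Here the acyclic model is finite and all of its coefficients are free.

The answer involves the reachability graphs of temporal networks (Casteigts, Corsini and Sarkar, 2024). Recognizing such graphs is known to be hard in several settings (Fenner, Johnson and Kambites, 2018; Erlebach, Michail and Morawietz, 2025), as is a related problem in sparse elimination (Bomhoff, Kern and Still, 2013). A separate reduction is needed here, because equations may be renormalized and several notions of equivalence are involved. In matroid theory, it is known that some linkage structures require cycles (Albrecht, 2018).

Section 2 introduces the combinatorial notions. Section 3 gives the characterization and a normal form for acyclic imitations. Section 4 treats particular loops, complexity, and blocks of variables. Proofs are in the Appendix.

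## 2. DIRECTED GRAPHS AND SCHEDULES

Let $H$ be a directed graph on $\{1,\dots,n\}$ with $e(H)$ edges. Edges join distinct vertices, and both $i\to j$ and $j\to i$ may occur. A **cyclegroup** is identified here with a strongly connected component having at least two vertices.

The **pattern** of a matrix is the 0–1 matrix marking its non-zero entries. The matrix $P(H)$ has a one at $(i,j)$ if $i=j$ or $j\to i$, so row $i$ lists the variables in the $i$-th equation. A graph $H'$ is a **renormalization** of $H$ if $P(H')$ is obtained by permuting the rows of $P(H)$. This amounts to solving the same equations for different variables.

A **schedule** is a finite sequence of **messages** $a_1\to b_1,\dots,a_m\to b_m$ with $a_t\ne b_t$. Repetitions are allowed. Its **reachability graph** has an edge $j\to i$, for $j\neq i$, when some subsequence of the messages is a directed path from $j$ to $i$. A graph is **temporal** if it is the reachability graph of a schedule. For example, the schedule $1\to2,\ 2\to1$ shows that a cycle of length two is temporal.

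A **plan** is a schedule together with a permutation matrix $\Pi$. The **matrices of the plan** are

$$M=\Pi D\,(I+\gamma_mE_{b_ma_m})\cdots(I+\gamma_1E_{b_1a_1}),$$

where $D$ is invertible and diagonal, the $\gamma_t$ are arbitrary, and $E_{ba}$ is a matrix unit. This set is closed under multiplication on either side by invertible diagonal matrices.

Expanding the product shows that the generic pattern of $M$ is $\Pi P(H')$, where $H'$ is the reachability graph. Call this the **pattern of the plan**. Thus some renormalization of $H$ is temporal exactly when some plan has pattern $P(H)$. A plan is **full** if its matrices are Zariski dense among the matrices supported on its pattern.

A **network** is a directed acyclic graph (DAG) with algebraically independent edge weights, $n$ parentless input vertices and $n$ output vertices. Entry $(j,i)$ of its **path matrix** is the sum, over directed paths from input $i$ to output $j$, of the product of the weights. A network may be arbitrarily large, but its inverse can always be computed in $n$ registers without cancellation.

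**Lemma 1:** If the path matrix $A$ of a network is invertible, then $A^{-1}$ is a matrix of a plan whose pattern is the pattern of $A^{-1}$. Here $D$ and the $\gamma_t$ are rational functions of the weights.

The next lemma limits what a plan can produce.

**Lemma 2:** Assign integers $\phi_{ij}$ to the ones in the pattern of a plan, so that $\phi_{ij}+\phi_{i'j'}=\phi_{ij'}+\phi_{i'j}$ whenever all four positions are ones. For a matrix $M$ of the plan, let $M(z)$ have entries $z^{\phi_{ij}}M_{ij}$. Then $\det M(z)=z^k\det M$, for an integer $k$ that does not depend on $M$.

## 3. ACYCLIC MODELS WITH IDENTITIES

The example discussed by Spirtes, which he takes from Whittaker, is

$$Y_1=\alpha_1X_1+\beta_{12}Y_2+\varepsilon_1,\qquad Y_2=\alpha_2X_2+\beta_{21}Y_1+\varepsilon_2,$$

with $X_1,X_2,\varepsilon_1,\varepsilon_2$ independent. It entails that $X_1$ and $X_2$ are independent, both marginally and given $\{Y_1,Y_2\}$. Compare the acyclic system

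$$U_1=\alpha_1X_1+\varepsilon_1,\quad U_2=\alpha_2X_2+\varepsilon_2,\quad Y_1=aU_1+bU_2,\quad Y_2=cU_1+dU_2,$$

in which $U_1$ and $U_2$ are latent. Whenever $ad\ne bc$, conditioning on the $Y$'s is the same as conditioning on the $U$'s, so both independence relations hold. Solving for the $U$'s returns a system of the first kind. No coefficient has been tuned.

With three or more equations, the absence of an edge generally constrains the coefficients of such a reduced form. The question is whether some other acyclic system imposes those constraints by its structure alone.

An **acyclic model** consists of a DAG, a set of observed vertices, a disjoint set $\mathbf S$ of selection vertices, and a set of vertices that have error terms. Each variable is a linear function of its parents, plus its error if it has one. An equation without an error is an **identity**. The errors are independent and, except in Theorem 3, normal. The parameters are the edge coefficients and the positive error variances, and all are free.

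A property holds **generically** if it holds outside the zero set of a non-zero polynomial in the parameters. The covariance matrix $\Sigma$ of the observed variables given $\mathbf S$ is required to be generically non-singular. The model **entails** that a partial correlation vanishes if it vanishes generically.

The **instrumented graph** $H^+$ has vertices $X_i,Y_i$, edges $X_i\to Y_i$, and an edge $Y_j\to Y_i$ for each edge $j\to i$ of $H$. Some exogenous structure of this kind is needed: the d-separations of a strongly connected graph are those of its undirected moral graph, and selection alone reproduces them.

Let $R$ be an acyclic model whose observed variables are those of $H^+$. There are three grades of imitation.

1. $R$ **mimics** $H^+$ if, generically, $\Sigma$ is the covariance matrix of a linear SEM with independent errors and graph $H^+$, with every edge coefficient non-zero.
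2. $R$ is **Markov equivalent** to $H^+$ if the vanishing partial correlations it entails are exactly those given by d-separation in $H^+$.
3. $R$ is **covariance equivalent** to $H^+$ if its generic covariance matrices satisfy the same polynomial equations as those of the linear SEMs with graph $H^+$. This is the algebraic equivalence of van Ommen and Mooij (2017).

**Lemma 3:** Covariance equivalence implies Markov equivalence, and Markov equivalence implies mimicry.

The next lemma reduces an arbitrary acyclic model to a network. It does not assume that the $X$'s are exogenous in that model.

**Lemma 4:** Suppose that in an acyclic model, generically, $\Sigma_{XX}$ is diagonal and $\Sigma_{YX}$ is invertible. Then there is a plan such that, generically, $\Sigma_{YX}^{-1}$ is one of its matrices and has its pattern.

Conversely, the **model of a plan** is the following acyclic model, which has no selection. Put $U_i=\alpha_iX_i+\varepsilon_i$, and load the entries of $\Pi^{-1}U$ into $n$ registers. Go through the messages in reverse order. For a message $a\to b$, replace the contents of register $b$ by a new latent variable, defined by an identity in the contents of registers $a$ and $b$. Finally let $Y_i$ be a multiple of register $i$.

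Generically $MY=U$ for a matrix $M$ of the plan, and every matrix of the plan occurs. Hence the model of a plan with pattern $P(H)$ mimics $H^+$.

**Theorem 1:** Some acyclic model mimics $H^+$ if and only if some renormalization of $H$ is temporal.

**Theorem 2:** If some acyclic model mimics, is Markov equivalent to, or is covariance equivalent to $H^+$, then the same is true of the model of a plan with pattern $P(H)$ and at most $e(H)$ messages. A covariance equivalent acyclic model exists if and only if some full plan has pattern $P(H)$.

So selection never helps, and $n+e(H)$ latent variables always suffice. When the errors are not normal, the characterization needs no instruments.

**Theorem 3:** For any directed graph $H$, the following are equivalent.

(i) There is an acyclic model without selection, with observed variables $Y_1,\dots,Y_n$, such that for generic coefficients and all non-constant, non-normal errors, $Y$ has the distribution of a linear SEM with independent errors, graph $H$ and non-zero edge coefficients.

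(ii) Some renormalization of $H$ is temporal.

## 4. LOOPS THAT CAN AND CANNOT BE IMITATED

A **shortcut ordering** of a graph is a linear ordering of its edges with this property: whenever the edges of a directed path from $j$ to $i\neq j$ occur in increasing order, $j\to i$ is an edge.

Complete graphs have shortcut orderings. So do graphs on which Gaussian elimination creates no fill (Rose and Tarjan, 1978). Indeed, suppose each parent of $v$ has an edge to every child of $v$ other than itself. Then an ordering of $H-v$ extends to $H$ by putting the edges into $v$ first and the edges out of $v$ last. This covers reciprocal influence along any tree or chordal graph.

**Theorem 4:** (a) If every cyclegroup of some renormalization of $H$ has a shortcut ordering, then some acyclic model is covariance equivalent to $H^+$.

(b) Suppose that, in the submatrix of $P(H)$ on some cyclegroup, no row's support is contained in another's. Then no acyclic model mimics $H^+$.

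If the cycles of $H$ are disjoint, the three grades therefore coincide, and imitation is possible exactly when every cycle has length two. In particular, the cycle $Y_1\to Y_2\to Y_3\to Y_1$ with its three instruments has a set of conditional independence relations that no combination of latent variables, identities and selection reproduces.

Additional feedback can hide a loop. Suppose that deleting $k$ vertices makes $H$ acyclic, and add $k$ new vertices, each joined in both directions to every other vertex. The proof of the next theorem shows that the enlarged graph satisfies the hypothesis of Theorem 4(a). Hence no induced subgraph of $H$ is by itself an obstruction.

**Theorem 5:** Given $H$, it is NP-complete to decide whether some acyclic model mimics $H^+$, and NP-complete to decide whether some acyclic model is covariance equivalent to $H^+$. The corresponding problem for Markov equivalence is NP-hard.

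The last result concerns feedback between blocks of variables. Form $H[d]$ by replacing each vertex of $H$ with a block of $d$ vertices. Include all edges within each block, and all edges from block $v$ to block $w$ when $v\to w$.

**Theorem 6:** For every $H$ on $n$ vertices and every $d\ge5n+1$, some acyclic model is Markov equivalent to $H[d]^+$. If $H$ is a cycle of length three, no acyclic model is covariance equivalent to $H[d]^+$ for any $d$. There are also instrumented graphs that are mimicked by an acyclic model but are Markov equivalent to none.

## 5. CONCLUSION

Once identities are allowed, a perfect fit to an instrumented cyclic graph excludes generic acyclic explanations exactly when no renormalization of the graph is temporal. The familiar two-variable loop fails this test and the three-variable loop passes it. The imitation is observational only, and the two kinds of model generally disagree about interventions.

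Several questions remain. Theorem 2 makes the existence of a Markov equivalent acyclic model decidable, but is the problem in NP? What replaces Theorem 1 when the errors are normal and only some equations have instruments? What is the smallest block size for which the first part of Theorem 6 holds?

## APPENDIX: PROOFS

Four published results are used.

- For any directed graph, a partial correlation vanishes in all linear SEMs with that graph and independent errors if and only if the corresponding d-separation holds (Spirtes, 1995, Theorem 3). Here d-separation may be defined by paths or by moral graphs.
- In a DAG with generic weights, the rank of the matrix of path sums between two vertex sets is the maximum number of vertex-disjoint paths between them (Lindström, 1973). By Menger's theorem, this is the least size of a vertex set meeting all such paths.
- If two linear combinations of independent random variables are independent, every variable occurring in both is normal or constant (the Darmois–Skitovich theorem; Kagan, Linnik and Rao, 1973).
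- A matching is **uniquely restricted** if it has no alternating cycle. It is NP-complete to decide whether a bipartite graph has such a matching of a given size (Golumbic, Hirst and Lewenstein, 2001).

**Proof of Lemma 1.** Choose $n$ vertex-disjoint paths from inputs to outputs. Call them wires, and number them by their outputs. We reverse the wires, as is usual in the theory of gammoids (Ingleton and Piff, 1973).

Each non-input vertex $v$ has an equation $x_v=\sum_u b_{vu}x_u$. If $v$ is on a wire, solve this equation for the predecessor of $v$ on that wire. Otherwise leave it solved for $v$. This gives one equation $x_u=\sum_w c_{uw}x_w$ for each non-output $u$. The non-zero $c_{uw}$ are algebraically independent, because they are related birationally to the weights.

Let $\Delta$ be the graph with an edge $w\to u$ when $c_{uw}\ne0$. Expanding the solution as a power series in the $c_{uw}$ shows:

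$(*)$ When $x_u$ is expressed in the outputs, output $j$ has a non-zero coefficient exactly when $j$ is an ancestor of $u$ in $\Delta$.

Order the $N$ vertices topologically, with the inputs first. For $t\ge n$, the frontier at $t$ consists of the last vertex of each wire among the first $t$ vertices. Let $M_t$ express the frontier variables in the outputs. Then $M_N=I$, and $A^{-1}=\Pi M_n$ for a permutation matrix $\Pi$.

If vertex $t$ is on no wire, then $M_{t-1}=M_t$, and we put $G_t=I$. Suppose it is on wire $b$, with predecessor $p$. The first $t$ vertices form a network whose outputs are the frontier, and whose reversed graph is a subgraph of $\Delta$. By $(*)$ for that network, $x_p$ is a combination of frontier variables that are ancestors of $p$ in $\Delta$. So $M_{t-1}=G_tM_t$, where $G_t$ differs from $I$ only in row $b$.

By $(*)$ for the whole network, if $(G_t)_{ba}\ne0$ then the support of row $a$ of $M_t$ lies in that of row $b$ of $M_{t-1}$. Hence the pattern of $M_{t-1}$ is the Boolean product of the patterns of $G_t$ and $M_t$.

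Thus $A^{-1}=\Pi G_{n+1}\cdots G_N$, and its pattern is the Boolean product of the patterns of the factors. Each $G_t$ is invertible. It is therefore a diagonal matrix times one factor $I+\gamma E_{ba}$ for each of its non-zero off-diagonal entries. Moving the diagonal matrices to the left gives the plan. ∎

**Proof of Lemma 2.** By permuting rows, assume $\Pi=I$. For each message $a\to b$, multiply its $\gamma$ by $z^{\phi_{ba}-\phi_{bb}}$. We claim that a subsequence of messages forming a walk from $j$ to $b$ acquires the exponent $\phi_{bj}-\phi_{bb}$.

This holds for the empty walk. If a walk from $j$ to $a$ is extended by $a\to b$, the positions $\{a,b\}\times\{j,a\}$ are ones. So $\phi_{aj}-\phi_{aa}=\phi_{bj}-\phi_{ba}$, and the claim follows by induction.

Multiplying each $D_{bb}$ by $z^{\phi_{bb}}$ now produces $M(z)$. The other factors have determinant one, so $k=\sum_b\phi_{bb}$. ∎

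**Proof of Lemma 3.** A vanishing partial correlation is a polynomial equation in $\Sigma$, so the first implication follows from Spirtes' theorem.

Assume Markov equivalence and put $K=\Sigma^{-1}$. The d-separations of $H^+$ show that, generically, $\Sigma_{XX}$ and $K_{XX}$ are diagonal and $K_{XY}$ has pattern $P(H)$. From $K\Sigma=I$,

$$K_{XY}\Sigma_{YX}=I-K_{XX}\Sigma_{XX}.$$

The right side is diagonal. It is invertible because each $X_i$ is correlated with some other variable. Hence $M=\Sigma_{YX}^{-1}$ exists and has pattern $P(H)$.

Put $U=MY$. Then $\mathrm{Cov}(U,X)=I$, and

$$\mathrm{Cov}(U)^{-1}=\Sigma_{XY}\Sigma_{YY}^{-1}\Sigma_{YX}=\Sigma_{XX}-K_{XX}^{-1}$$

is diagonal. The pairs $(X_i,U_i)$ are thus mutually independent, and $U_i=\alpha_iX_i+\varepsilon_i$ with $\alpha_i\neq0$ and $\varepsilon_i$ independent of $X_i$. Dividing row $i$ of $MY=U$ by $M_{ii}$ gives the required SEM. ∎

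**Proof of Lemma 4.** Regard the errors as additional parentless vertices, and work with rational functions of the parameters. Write each variable as $u=a_u\varepsilon$, with $a_u$ a row vector. Let the columns of $N$ be a basis of the common kernel of the $a_s$, $s\in\mathbf S$. If $\Omega$ is the diagonal matrix of error variances, then

$$\Gamma=\mathrm{Cov}(\varepsilon\mid\mathbf S)=N(N^{T}\Omega^{-1}N)^{-1}N^{T},\qquad \frac{\partial\Gamma_{fg}}{\partial(1/\Omega_{ee})}=-\Gamma_{fe}\Gamma_{eg}.$$

Put $v_i=\Gamma a_{X_i}^T$, so that $\mathrm{Cov}(u,X_i\mid\mathbf S)=a_uv_i$. Let $\mathbf E_i$ be the set of errors at which $v_i$ is non-zero.

*Step 1: the errors split.* For $i\neq j$, differentiating $a_{X_j}v_i=0$ gives $v_i(e)v_j(e)=0$. So the $\mathbf E_i$ are disjoint. For $f\notin\mathbf E_i$, differentiating $v_i(f)=0$ gives $\Gamma_{fe}=0$ for all $e\in\mathbf E_i$.

Thus $\Gamma$ is block diagonal. Its range, which is the common kernel, is a direct sum of subspaces $N_i$ supported on the $\mathbf E_i$ and a subspace supported on the remaining errors. Let $r_i$ be the rank of the path sums from $\mathbf E_i$ to $\mathbf S$. By the direct sum decomposition, the rank from $\mathbf E_i\cup\mathbf E_j$ to $\mathbf S$ is $r_i+r_j$.

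*Step 2: cuts.* The space $N_i$ is spanned by the columns of $\Gamma$ indexed by $\mathbf E_i$. For $j\ne i$, $v_j$ vanishes on $\mathbf E_i$, so $a_{X_j}$ vanishes on $N_i$. The rank from $\mathbf E_i$ to $\mathbf T_i=\mathbf S\cup\{X_j:j\ne i\}$ is therefore still $r_i$. Choose a set $\mathbf C_i$ of $r_i$ vertices meeting every path from $\mathbf E_i$ to $\mathbf T_i$.

Let $F_i$ be the matrix of sums over paths from $\mathbf E_i$ that end at their first vertex in $\mathbf C_i$. It has $r_i$ rows, and the rank-$r_i$ matrix of path sums from $\mathbf E_i$ to $\mathbf S$ factors through it. The two matrices thus have the same kernel, and $F_iv_i=0$. Consequently, if $a_uv_i\ne0$, some path from $\mathbf E_i$ to $u$ avoids $\mathbf C_i$.

*Step 3: no ancestor covaries with two instruments.* Let $\mathbf W$ be the set of ancestors of $\mathbf S\cup\{X_1,\dots,X_n\}$, including these vertices. Suppose $u\in\mathbf W$ has $a_uv_i\ne0$ and $a_uv_j\ne0$ with $i\ne j$. Some path leads from $u$ to $\mathbf T_i\cup\mathbf T_j$, and by Step 2 it meets $\mathbf C_i\cup\mathbf C_j$. Let $c$ be its first vertex in that set, say $c\in\mathbf C_i$.

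There are $r_i+r_j$ disjoint paths from $\mathbf E_i\cup\mathbf E_j$ to $\mathbf S$, and each meets $\mathbf C_i\cup\mathbf C_j$. So $\mathbf C_i$ and $\mathbf C_j$ are disjoint, and one of these paths meets their union only in $c$. Go from $\mathbf E_j$ to $u$ avoiding $\mathbf C_j$, then to $c$, then along that path to $\mathbf S$. The resulting path avoids $\mathbf C_j$, a contradiction.

*Step 4: the network.* By Step 3, for $w\in\mathbf W$ the row $\mathrm{Cov}(w,X\mid\mathbf S)$ is zero or has a single non-zero entry $\lambda_w$, in a position $i(w)$. The $\lambda_w$ do not involve the coefficients of edges whose heads are outside $\mathbf W$. Errors outside $\mathbf W$ have zero covariance with $X$ given $\mathbf S$.

Add new vertices $Y_k'=y_kY_k$, with new coefficients $y_k$. Form a network from inputs $1,\dots,n$ and the non-error vertices outside $\mathbf W$, with outputs $Y'_k$. Keep the edges among these vertices. Join input $i$ to a vertex $z$ with weight $\sum\lambda_wb_{zw}$, summed over the parents $w\in\mathbf W$ of $z$ with $i(w)=i$, if there are any.

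Distinct weights are non-zero linear forms in disjoint sets of the coefficients with heads outside $\mathbf W$, so they are algebraically independent. The path matrix is $\mathrm{diag}(y)\Sigma_{YX}$. Apply Lemma 1 and absorb the diagonal factor. ∎

**Proof of Theorems 1 and 2.** Sufficiency in Theorem 1 was shown in Section 3.

Suppose $R$ mimics $H^+$. Generically $\Sigma$ is generated by equations $(I-B)Y=\mathrm{diag}(\alpha)X+\varepsilon$, where $I-B$ has pattern $P(H)$. Then $\Sigma_{XX}$ is diagonal, and $\Sigma_{YX}^{-1}$ is an invertible diagonal matrix times $I-B$. By Lemma 4, $I-B$ is a matrix of a fixed plan with pattern $P(H)$. This proves Theorem 1.

It also shows that the generic covariance matrices of $R$ are covariance matrices of the model $R'$ of that plan. The Zariski closures of the sets of covariance matrices therefore satisfy $\overline R\subseteq\overline{R'}\subseteq\overline{H^+}$. Either kind of equivalence passes from $R$ to $R'$.

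The rational map $\Sigma\mapsto\Sigma_{YX}^{-1}$ shows that $\overline{R'}=\overline{H^+}$ only if the plan is full. The converse holds because $\Sigma$ is a rational function of $M$, $\alpha$ and the variances.

To shorten the plan, assume $\Pi=I$ by permuting rows. Let $V_t$ be the Zariski closure of the matrices of the first $t$ messages. These are nested irreducible varieties, with $\dim V_0=n$ and $\dim V_m\le n+e(H)$. The variety $V_m$ is the closure of the products of the later factors with $V_t$. So if $V_t=V_{t-1}$, deleting message $t$ changes neither $V_m$, nor the pattern, nor $\overline{R'}$. When no such deletion is possible the dimensions increase strictly, and $m\le e(H)$. ∎

**Proof of Theorem 3.** Given (ii), take the model of a plan and omit the $X$'s.

Given (i), write $Y=A\varepsilon$, and choose $n$ columns of $A$ forming a generically invertible matrix $A_0$. The coordinates of $(I-B)Y$ are independent for some $I-B$ with pattern $P(H)$. By the Darmois–Skitovich theorem, each column of $(I-B)A_0$ has at most one non-zero entry. This matrix is invertible, so $I-B$ is $A_0^{-1}$ with its rows permuted and scaled. Up to column scaling, $A_0$ is the path matrix of a network, and Lemma 1 applies. ∎

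**Proof of Theorem 4.** (a) List the strongly connected components of the renormalization with descendants first. For each component, list its internal edges in shortcut order and then the edges entering it. An increasing path with two or more edges then stays in one component, so this is a shortcut ordering of the whole graph.

Use it as a schedule. Its reachability graph is the graph itself. Every edge is a message, so at $D=I$, $\gamma=0$ the derivative of $(D,\gamma)\mapsto M$ has rank $n+e(H)$. The corresponding plan with pattern $P(H)$ is therefore full.

(b) The row permutation of a renormalization $H'$ moves vertices along cycles of $H$. Hence it permutes rows within cyclegroups, and $H$ and $H'$ have the same ancestor relation.

Suppose $H'$ is temporal. Every message is an edge of $H'$, so the messages inside a cyclegroup form a schedule for the subgraph it induces. If $a\to b$ is the last of them, the support of row $a$ is contained in that of row $b$ in the submatrix on that cyclegroup. This contradicts the hypothesis, and Theorem 1 applies. ∎

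**Proof of Theorem 5.** By Theorem 2, a plan with at most $e(H)$ messages certifies mimicry. For covariance equivalence, add an integer point at which the derivative of $(D,\gamma)\mapsto M$ has rank $n+e(H)$. Its minors have polynomial degree, so a point of polynomial size exists if the plan is full. Both problems are thus in NP.

*The instance.* Start with a bipartite graph, and let $\nu$ be the largest size of a uniquely restricted matching. Isolated vertices can be deleted, and deleting a vertex of degree one together with its neighbor lowers $\nu$ by one. So assume all degrees are at least two.

Replacing an edge $uv$ by a path $u,a,b,v$ raises $\nu$ by exactly one. Matchings correspond, with their alternating cycles, by exchanging $uv$ for $\{ua,bv\}$, or by adding $ab$ when $uv$ is unused. Any other matching of the new graph loses at most one edge to become a matching of the old graph that leaves $u$ or $v$ unmatched, and this creates no alternating cycle.

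Subdivide every edge in this way, and let $Q$ be the resulting $p\times q$ biadjacency matrix. Every row and column has at least two ones, and no $2\times2$ submatrix consists of ones. A uniquely restricted matching of size $r$ is an $r\times r$ submatrix that can be permuted to triangular form with unit diagonal. Deciding whether one exists is therefore NP-hard. We may assume that $Q$ has an ordinary matching of size $r$.

Border $Q$ with $q-r$ rows of ones and $p-r$ columns of ones. The result is square, of order $p+q-r$, and has a perfect matching. After a row permutation it is $P(H)$ for a graph $H$. By Lemma 3, the next two claims prove all three hardness statements.

*A triangular submatrix gives covariance equivalence.* Renormalize by matching along its diagonal, matching the other rows of $Q$ to the border columns, and matching the border rows to the other columns of $Q$. Let $\mathbf B$ be the vertices with border columns, which have edges to all other vertices. Let $\mathbf C$ be those with border rows, which have edges from all other vertices. The remaining vertices induce an acyclic graph.

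List first the edges out of $\mathbf B$. List next the edges with tail outside $\mathbf B$ and head outside $\mathbf C$. These form an acyclic graph, so they can be ordered with no increasing path of length two. List the remaining edges last.

An increasing path that starts in $\mathbf B$ or ends in $\mathbf C$ has a shortcut. Any other increasing path lies in the middle group and is a single edge. Theorem 4(a) applies. This argument uses no other property of $Q$, so it also proves the remark preceding Theorem 5.

*Mimicry gives a triangular submatrix.* Take a plan with pattern $P(H)$. Each of its $p+q-r$ registers begins as a column and ends as a row. For a register $h$, let $K_h(t)$ be the set of columns of $Q$ that reach $h$ through the first $t$ messages. Let $L_h(t)$ be the set of rows of $Q$ that $h$ reaches through the later messages.

As $t$ increases, $K_h$ grows and $L_h$ shrinks, and one message cannot change both. For each $t$, the rectangles $L_h(t)\times K_h(t)$ cover exactly the ones of $Q$. Each non-empty rectangle has a single row or a single column.

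For a column $j$ of $Q$, let $d_j$ be the last time at which some register $f(j)$ has $K=\{j\}$ and $|L|\ge2$. Such a register exists at time zero. For a row $i$ of $Q$, let $s_i$ be the first time at which some register $g(i)$ has $L=\{i\}$ and $|K|\ge2$. Such a register exists at the final time. By monotonicity, $f$ and $g$ are injective.

If $z$ registers lie in neither image, then $r+z$ lie in both. Each of the latter gives a pair $(i,j)$ with $g(i)=f(j)$. For such a pair $Q_{ij}=1$, and $s_i\ge d_j+2$ because both $K$ and $L$ must change.

For distinct pairs $(i,j)$ and $(i',j')$ with $Q_{ij'}=1$, call the entry $(i,j')$ late if $s_i\ge d_{j'}+2$. At time $d_{j'}+1$, a late entry must be covered by a register with $K=\{j'\}$ and $L=\{i\}$. If this register were in the image of $f$, it would be $f(j')=g(i')$, forcing $i=i'$. Similarly it is not in the image of $g$. The register determines the entry, so there are at most $z$ late entries.

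For each late entry, discard one of its two pairs. At least $r$ pairs remain. For distinct remaining pairs, $Q_{ij'}=1$ implies $d_j+2\le s_i\le d_{j'}+1$, so $d_j<d_{j'}$. Ordering the pairs by $d_j$ gives a triangular submatrix. ∎

**Proof of Theorem 6.** *Markov equivalence.* We use a finite version of the time-indexed graph described by Spirtes (1995). Write the vertices of block $v$ as $(v,1),\dots,(v,d)$. Let $T$ be the DAG with an edge $(v,s)\to(w,t)$ when $s<t$ and either $v=w$ or $v\to w$.

Schedule all edges within blocks, then the edges of $T$ in an order with no increasing path of length two, and then all edges within blocks again. The reachability graph is $H[d]$. So the model of this plan, with $\Pi=I$, entails every d-separation of $H[d]^+$. As in Theorem 4(a), the first and last stages give dense sets of block diagonal matrices. The closure of the plan's matrices therefore contains every $I-B$ whose graph becomes a subgraph of $T$ after a permutation within blocks.

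Let $a$ and $b$ be d-connected given $\mathbf Z$ in $H[d]^+$. Take a shortest path between them that avoids $\mathbf Z$ in the moral graph of the ancestors of $\{a,b\}\cup\mathbf Z$. The neighbors of an instrument form a clique, as does each block. So the path has no instrument in its interior, at most $2n$ of the $Y$'s, and at most $2n+1$ steps.

Mark these $Y$'s, and mark a common child in the ancestral set for each step that needs one. Also mark one vertex of each block, chosen in $\{a,b\}\cup\mathbf Z$ if possible. At most $5n+1$ vertices are marked. Keep only the instrument edges and the edges among marked vertices. Marked ancestors of $\{a,b\}\cup\mathbf Z$ remain ancestors, so the d-connection persists.

It persists in an acyclic subgraph too, by the following standard argument (compare Spirtes, 1994). Choose a d-connecting path $\pi$, and a directed path from each collider to $\mathbf Z$, minimizing the total length of the directed paths. Suppose the path from a collider $c$ first returns to $\pi$ at $u$. Replace the part of $\pi$ between $c$ and $u$ by that directed segment. The result is d-connecting, $c$ is no longer a collider, and the only possible new collider is $u$, which is nearer to $\mathbf Z$. This contradicts minimality. So the directed paths never return to $\pi$. They are shortest paths to $\mathbf Z$, so their union with $\pi$ and the instrument edges is acyclic.

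Number the marked vertices topologically in this subgraph, and move the vertex numbered $s$ to position $s$ of its block. This embeds the edges among the $Y$'s in $T$. By Spirtes' theorem, some SEM on the subgraph has a non-zero partial correlation of $a$ and $b$ given $\mathbf Z$. Its covariance matrix is in the closure of the plan's model, so that model does not entail the vanishing.

*No covariance equivalence.* Let $H$ be a cycle of length three. Every $2\times2$ submatrix of ones in $P(H[d])$ lies in one block row or one block column. So Lemma 2 applies with $\phi=1$ on one non-zero off-diagonal block and $\phi=0$ elsewhere. For a generic matrix with this pattern, $\det M(z)$ has terms of degrees $0$ and $d$. No plan with this pattern is therefore full.

*Mimicry without Markov equivalence.* Let $H$ be the reachability graph of

$$1\to2,\quad 3\to4,\quad 5\to6,\quad 2\to3,\quad 4\to5,\quad 6\to1.$$

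It is temporal and strongly connected. Its pattern consists of the blocks $\{2,3\}\times\{1,2\}$, $\{4,5\}\times\{3,4\}$ and $\{6,1\}\times\{5,6\}$, and the entries $(1,1)$, $(3,3)$ and $(5,5)$. Take $\phi=1$ at $(3,3)$ and $\phi=0$ elsewhere. If $\delta_1,\delta_2,\delta_3$ are the determinants of the three blocks of $M$, then

$$\det M(z)=z\prod_iM_{ii}\pm\delta_1\delta_2\delta_3.$$

By Lemma 2, in every plan with this pattern some $\delta$ vanishes identically. By symmetry, take it to be $\delta_1$. Equations 2 and 3 then express $Y_3$ in $U_2$ and $U_3$ alone, so $Y_3$ is uncorrelated with its ancestor $X_1$. By Theorem 2, no acyclic model is Markov equivalent to $H^+$. ∎
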